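# On the Number of Factorizations and Linear Solves Needed for Monotone Semilinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems $Ax+G(x)=b$ of $N$ equations in which $A$ is positive definite and $G$ is diagonal and monotone. We count factorizations of matrices $A+D$, with $D$ diagonal, and solves with those factorizations. Arithmetic is exact, and all other work, which includes solving auxiliary convex programs, is not counted. Given bounds on the norms of $A$ and of the solution, we construct a globally convergent method in which one factorization and $O(\sqrt N\log N)$ solves halve the error bound. We then show that a deterministic method with access to $A$ only through solves and products needs $\Omega(\sqrt N)$ of them in the worst case, however often it factors. This holds even when the condition number is polynomial in $N$.

## 1. Introduction

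Let $A$ be a real $N\times N$ matrix with $x^TAx\ge0$ for all $x$, and let $G(x)=(g_1(x_1),\dots,g_N(x_N))$ with each $g_i$ nondecreasing. Our subject is the cost of computing a solution of

$$Ax+G(x)=b. \tag{1.1}$$

Such systems arise from semilinear elliptic equations. When the graphs of the $g_i$ may contain vertical pieces, they also include linear and convex quadratic programming.

Every Jacobian of (1.1) has the form $A+D$ with $D$ diagonal and nonnegative. Newton's method therefore consists of a sequence of linear systems

$$(A+D)z=u, \tag{1.2}$$

and so do primal-dual interior point methods. There are two costs: a *factorization* for each new $D$, and a much cheaper *solve* for each right-hand side. Sherman [18] showed that near the solution of a smooth system one factorization is enough. His Newton-Richardson methods keep the first factorization, and they attain R-quadratic convergence by doubling the number of solves at each step.

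Without a good initial guess the known bounds are much larger. For complementarity problems, interior point methods use $O(\sqrt N)$ different matrices to halve the duality gap (cf. Renegar [17], Kojima, Mizuno, and Yoshise [11]). Partial updating (cf. Karmarkar [10] and [11]) replaces these by $O(N)$ changes of single diagonal entries, each of which can be made at the price of a solve. Methods which alternate first-order steps with rescaling (cf. Chubanov [4], Xiong and Freund [21]) also reuse matrices. However, we know of no earlier method for general $A$ which combines logarithmically many factorizations with substantially fewer than $N$ solves. Better results are available for M-matrices (cf. Chen, Peng, and Wang [3], Vladu [20]).

It is also natural to ask whether the factor $\sqrt N$ is necessary (cf. the discussion in [20]). The lower bounds known to us concern particular families of interior point methods (cf. Todd and Ye [19], Deza, Nematollahi, and Terlaky [6], Allamigeon, Gaubert, and Vandame [1]). They do not apply to a method which chooses $D$ and $u$ in (1.2) freely.

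In this paper we treat both questions. Suppose that $A$ is positive definite, and that its condition number and the reciprocal of the required accuracy are polynomial in $N$. For deterministic methods which have access to $A$ only through solves and products, we obtain the following worst-case results.

- With one factorization, chosen at the outset, $\Omega(N)$ solves and products are necessary.
- With $O(\log N)$ factorizations, $O(\sqrt N\log^2N)$ solves suffice, for every monotone diagonal $G$.
- With any number of factorizations, $\Omega(\sqrt N)$ solves and products are necessary.

Thus the reuse of factorizations can be made global, and it loses at most a factor $O(\log^2N)$ in the number of solves. These statements count operations with $A$ only. Our method also solves auxiliary convex programs, and we claim no improvement in total running time.

Section 2 gives the assumptions and the cost model, and Section 3 describes the method. Section 4 states the upper and lower bounds, and Section 5 compares them on one smooth system. The proofs are in the appendix.

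## 2. A Model Problem

Throughout, $N\ge2$, $\|\cdot\|$ is the Euclidean norm, $e_i$ is a coordinate vector, and $\mathbf 1$ is the vector of ones. Inequalities between vectors hold componentwise. We write $\|x\|_A=(x^TAx)^{1/2}$; this is a seminorm, and $A$ need not be symmetric.

Let $\Gamma_i\subset\mathbb R^2$ take the place of the graph of $g_i$. We seek $x^*$ such that

$$y^*=b-Ax^*,\qquad (x_i^*,y_i^*)\in\Gamma_i\quad(1\le i\le N). \tag{2.1}$$

We assume that positive numbers $\Lambda$ and $r$ are given, and that

(i) $x^TAx\ge0$ for all $x$, and $\|A\|\le\Lambda$;

(ii) each $\Gamma_i$ is a maximal monotone graph;

(iii) (2.1) has a solution with $\|x^*\|\le r$.

By (ii), any two points of $\Gamma_i$ are comparable componentwise, and every line of negative slope meets $\Gamma_i$ exactly once (cf. Minty [14]).

The graph of any continuous nondecreasing function satisfies (ii). The discretized nonlinear Poisson equation of [18] is of this type on all sufficiently fine meshes, once a linear term is moved from the nonlinearity to the matrix. The choice $\Gamma_i=\{(s,t):s\ge0,\ t\le0,\ st=0\}$ gives the monotone linear complementarity problem, and hence the optimality conditions of linear and convex quadratic programs.

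A method is given $b$, $\Lambda$, $r$, and the $\Gamma_i$. It learns about $A$ through two *operations*:

- a *solve*, which returns $(A+D)^{-1}u$ for a chosen vector $u$ and a chosen diagonal $D\ge0$ with $A+D$ nonsingular;
- a *product*, which returns $Au$.

One factorization is charged for each distinct $D$. The entries of the factors are not available to the method, since they would reveal $A$. All other computation is exact and is not charged. In this model $N$ products determine $A$, so the question is how far below $N$ one can go.

## 3. An Enclosure Method for the Model Problem

Fix a solution as in (iii). An *enclosure* consists of a positive diagonal matrix $S$, vectors $\bar x,\bar y$, and a radius $R>0$ such that

$$\|S(x^*-\bar x)\|_1+\|S^{-1}(y^*-\bar y)\|_1\le R. \tag{3.1}$$

By (i) and (iii), we may begin with $S=\sqrt\Lambda\,I$, $\bar x=0$, $\bar y=b$, and $R=2\sqrt{N\Lambda}\,r$.

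Let $0<\theta\le1/2$. Each outer step factors $A+S^2$, carries out an inner iteration, and produces an enclosure of radius $\theta R$. Its parameters are

$$h=\theta^2/9,\qquad \sigma=h\sqrt{N/2},\qquad \tau=J\sigma,$$

where $J$ is the least positive integer with $2^J-1>4JN/\sigma$. Thus $J=O(\log(N/\theta))$.

**Scaling.** We pass to the variables $(N/R)S(x-\bar x)$ and $(N/R)S^{-1}(y-\bar y)$, keeping the old names. The problem retains the form (2.1), with $S^{-1}AS^{-1}$ in place of $A$, and $(x^*,y^*)$ now lies in

$$B=\{(p,q):\|p\|_1+\|q\|_1\le N\}.$$

For $v\in\mathbb R^N$, let $(x(v),y(v))$ be the unique pair with $y=b-Ax$ and $x-y=v$. It costs one solve, which in the original variables reads

$$(A+S^2)x=b-\bar y+S^2\bar x+(R/N)Sv.$$

The pair depends affinely on $v$. Hence it is known on a subspace $U$ once it has been computed at $0$ and on a spanning set of $U$.

**Cells.** On $\Gamma_i$, mark the points whose two coordinates sum to $jh$, for the integers $|j|\le\lceil N/h\rceil$. A *cell* is a pair of consecutive marked points, and $\mathcal C_i$ is the set of cells of $\Gamma_i$. A cell $c$ has a midpoint $(X_c,Y_c)$, a width $\alpha_c\ge0$, and a height $\beta_c\ge0$, with $\alpha_c+\beta_c=h$. We put

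$$\psi_c(s,t)=(X_c-s)(Y_c-t)+\alpha_c\beta_c/4.$$

This is the average of $(X-s)(Y-t)$ over the two endpoints $(X,Y)$ of $c$.

For $\mathbf c=(c_1,\dots,c_N)$ with $c_i\in\mathcal C_i$, and for $v\in\mathbb R^N$, define

$$\ell_{\mathbf c,v}(p,q)=\sum_i\psi_{c_i}(p_i,q_i)-(x(v)-p)^T(y(v)-q).$$

The terms in $p^Tq$ cancel, so this function is affine in $(p,q)$. For each subspace $U$, the set

$$Q(U)=\{(p,q)\in B:\ \ell_{\mathbf c,v}(p,q)\ge Nh^2/4\ \text{ for all }\mathbf c\text{ and all }v\in U\}$$

is therefore compact and convex. The inner iteration enlarges $U$ until $Q(U)$ is empty.

**Inner iteration.** Let $\Phi(v)=\sum_i\phi(v_i)$, where $\phi(t)=t^2/2$ for $|t|\le\tau$ and $\phi(t)=\tau|t|-\tau^2/2$ otherwise. Set $U_1=\{0\}$. For $t=1,2,\dots$, as long as $Q(U_t)\ne\emptyset$:

1. Choose $v^t$ to minimize $\Phi$ over $K_t=\{p-q:(p,q)\in Q(U_t)\}$.
2. Call $i$ *heavy at step $t$* if $|v_i^t|\ge\tau$. Form $U_{t+1}$ by adjoining to $U_t$ the vector $v^t$, together with $e_i$ for each $i$ which is heavy for the first time. Each adjoined vector costs one solve.

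**New enclosure.** When $Q(U)$ is empty, choose $v\in U$ and weights $\pi_c\ge0$, with $\sum_{c\in\mathcal C_i}\pi_c=1$ for each $i$, such that

$$\sum_i\sum_{c\in\mathcal C_i}\pi_c\psi_c(p_i,q_i)-(x(v)-p)^T(y(v)-q)\le Nh^2/4\quad\text{for all }(p,q)\in B. \tag{3.2}$$

We shall see that this is possible. With sums taken over $\mathcal C_i$, let

$$\bar\alpha_i=h^2+\sum_c\pi_c\alpha_c,\qquad \bar\beta_i=h^2+\sum_c\pi_c\beta_c,$$

$$\bar x_i'=\frac1{\bar\beta_i}\sum_c\pi_c\beta_cX_c,\qquad \bar y_i'=\frac1{\bar\alpha_i}\sum_c\pi_c\alpha_cY_c,\qquad S'_{ii}=(\bar\beta_i/\bar\alpha_i)^{1/2}. \tag{3.3}$$

In the original variables, the new outer iterate is $\bar x+(R/N)S^{-1}x(v)$, and the new enclosure is

$$S'S,\qquad \bar x+(R/N)S^{-1}\bar x',\qquad \bar y+(R/N)S\bar y',\qquad\theta R.$$

The minimization of $\Phi$, the test whether $Q(U_t)$ is empty, and the choice (3.2) are convex problems. Their data consist of the marked points and the results of earlier solves, so they require no further operations with $A$.

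Several ingredients have precedents. The affine functions $\ell_{\mathbf c,v}$ are averaged forms of the separators used in projective splitting by Eckstein and Svaiter [7]. Minimizing one convex function over nested sets is the device of level methods (cf. Ben-Tal and Nemirovski [2]). Spending a solve on an exceptional coordinate goes back to partial updating [10]. For matrix games, Karmarkar, O'Carroll, and Sidford [8, 9] save products by learning part of the matrix during the iteration, and [9] uses a dyadic decomposition of the iterates, as we do in Lemma A.2.

## 4. Convergence Results and Lower Bounds

We first state the convergence result. It requires no smoothness of the nonlinearity, and the rate per factorization does not depend on $N$.

**Theorem 4.1:** *Let (i)–(iii) hold, and let $0<\theta\le1/2$. The method of Section 3 is well defined. Each outer step uses one factorization, no products, and*

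$$O\big(\theta^{-2}\sqrt N\,\log(N/\theta)\big)$$

*solves, with an absolute implied constant. The iterate $x^{(k)}$ produced by the $k$-th outer step satisfies*

$$\|x^{(k)}-x^*\|_A\le\theta^k\sqrt\Lambda\,r.$$

The choices $\theta=1/2$ and $\theta=N^{-\nu/3}$ give the first corollary at once.

**Corollary 4.2:** *Let (i)–(iii) hold, let $x^TAx\ge(\Lambda/\kappa)\|x\|^2$ for all $x$, and let $0<\varepsilon\le1/2$. A point $x$ with $\|x-x^*\|\le\varepsilon r$ is obtained with $k=\lceil\log_2(\sqrt\kappa/\varepsilon)\rceil$ factorizations and $O(k\sqrt N\log N)$ solves.*

*If $C,\nu>0$ are fixed, $\sqrt\kappa/\varepsilon\le N^C$, and $N$ is sufficiently large, such a point is also obtained with $\lceil3C/\nu\rceil$ factorizations and $O(N^{1/2+\nu})$ solves.*

For a linear program $A$ is skew-symmetric and $\|\cdot\|_A$ vanishes. Regularization then gives a bound on the residual.

**Corollary 4.3:** *Let (i)–(iii) hold with $\Lambda=1$, and let $0<\varepsilon\le1/2$. With $O(\log(1/\varepsilon))$ factorizations and $O(\sqrt N\log N\log(1/\varepsilon))$ solves, one obtains $x$ such that $(x,b-Ax)$ is within distance $3\varepsilon r$ of a pair $(x',y')$ with $(x_i',y_i')\in\Gamma_i$ for all $i$.*

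The lower bounds are most simply stated for a subspace $L\subset\mathbb R^N$. If $W$ is positive and diagonal, then $W^{-1}L$ and $WL^\perp$ are orthogonal complements. A *weighted projection* takes $W$ and $u$ and returns the unique pair satisfying

$$\xi\in L,\qquad\eta\in L^\perp,\qquad W^{-1}\xi+W\eta=u. \tag{4.1}$$

This is the weighted least squares problem solved at each step of an interior point method for linear programming. At most one of $L$ and $L^\perp$ contains a positive vector, and the next theorem bounds the cost of deciding which.

**Theorem 4.4:** *Let $N\ge40000$, and consider a deterministic method with access to $L$ only through weighted projections.*

*(a) Suppose it uses at most $\sqrt N/200$ of them. Then there are subspaces $L_1,L_2$ on which it receives identical answers, and vectors $x\in L_1$, $y\in L_2^\perp$, such that*

$$x\ge\mathbf 1,\qquad y\ge\mathbf 1,\qquad\|x\|,\|y\|\le N/10.$$

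*(b) Suppose every weight matrix is either $I$ or one matrix $W_0$ fixed in advance. Then the same conclusion holds for up to $N/5$ projections, with $N^4/10$ in place of $N/10$.*

In part (a) the weights and right-hand sides may depend in any way on earlier answers, and the answers are exact. The proof constructs the subspace while the method runs, in the manner of Nemirovski and Yudin [15].

## 5. Ramifications for the Model Problem

To compare the bounds we fix one nonlinearity. Write $t_+=\max(t,0)$ and consider

$$(Ax)_i-(1-x_i)_+^2=0\qquad(1\le i\le N), \tag{5.1}$$

where $A$ is symmetric with eigenvalues in $[N^{-8},2]$. The Jacobian is symmetric, positive definite, and Lipschitz continuous. The local theory of [18] therefore applies to each such system.

**Theorem 5.1:** *Let $N\ge40000$. In the cost model of Section 2, consider deterministic methods which, for every such $A$, compute each component of the solution of (5.1) to within $1/8$.*

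*(a) There is such a method which uses $O(\log N)$ factorizations and $O(\sqrt N\log^2N)$ solves.*

*(b) Every such method uses more than $\sqrt N/200$ operations for some $A$, whatever its number of factorizations. This remains true if the eigenvalues are restricted to $[N^{-2},2]$.*

*(c) If all solves use one matrix $A+D$, with $D$ chosen before the first operation, then more than $N/5$ operations are used for some $A$.*

By (c), a method which factors only at the outset is, in the worst case, within a constant factor of reading $A$ column by column. By (a) and Corollary 4.2, a few refactorizations remove this difficulty. A bounded number brings the exponent as close to $1/2$ as desired, and a logarithmic number attains it. By (b), no further refactorization can lower the exponent. This applies to every deterministic Newton, active set, continuation, or interior point method whose access to $A$ is of the stated kind.

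## 6. Conclusion

For polynomially conditioned monotone semilinear systems and polynomial accuracy, we have determined the worst-case number of solves and products needed by a deterministic method to within a factor $O(\log^2N)$. The upper bound is reached with logarithmically many factorizations.

Three limitations should be kept in mind. First, the auxiliary convex programs are not counted, and making them cheap is the main obstacle to a practical method. Second, the matrices in the lower bounds need not be sparse, so those bounds say nothing about the five-point matrix or about methods which read the entries of $A$. Third, our lower bounds do not cover randomized methods. The subspaces constructed for Theorem 4.4(a) have dimension $O(\sqrt N)$, and the randomized method of Lee and Sidford [12] can exploit small dimension. We do not know whether randomization lowers the exponent for general subspaces, or how few factorizations are compatible with $\sqrt N(\log N)^{O(1)}$ solves.

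## Appendix: Proofs

Lemmas A.1 and A.2 are stated in the scaled variables of Section 3.

**Lemma A.1:** *(a) If $|s+t|\le N$, then some $c\in\mathcal C_i$ has $\psi_c(s,t)\le h^2/8$.*

*(b) If $(s,t)\in\Gamma_i$ and $c\in\mathcal C_i$, then $\psi_c(s,t)\ge0$ and*

$$\beta_c|s-X_c|+\alpha_c|t-Y_c|\le4\psi_c(s,t)+h^2/4.$$

**Proof:** For (a), choose a cell whose endpoints have coordinate sums $s+t-a$ and $s+t+h-a$, with $0\le a\le h$. Since $(X-s)(Y-t)\le(X+Y-s-t)^2/4$, we have

$$\psi_c(s,t)\le\big(a^2+(h-a)^2\big)/8\le h^2/8.$$

For (b), monotonicity makes both terms of the average $\psi_c(s,t)$ nonnegative. If $(s,t)$ lies between the endpoints of $c$, then $|s-X_c|\le\alpha_c/2$ and $|t-Y_c|\le\beta_c/2$. The left side is then at most $\alpha_c\beta_c\le h^2/4$.

Otherwise $(s-X_c)(t-Y_c)\ge0$, $|s-X_c|\ge\alpha_c/2$, and $|t-Y_c|\ge\beta_c/2$. Each term on the left is then at most $2(s-X_c)(t-Y_c)\le2\psi_c(s,t)$. ∎

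**Lemma A.2:** *The inner iteration stops after at most $4JN/\sigma$ steps, and at most $2JN/\sigma$ indices are ever heavy.*

**Proof:** Let $(p,q)\in Q(U_t)$ and $v\in U_t$. Choose the cells by Lemma A.1(a), and use $-a^Ta'\le\|a-a'\|^2/4$. This gives

$$Nh^2/4\le\ell_{\mathbf c,v}(p,q)\le Nh^2/8+\|v-(p-q)\|^2/4.$$

Consequently

$$\operatorname{dist}(v^t,U_t)\ge\sigma. \tag{A.1}$$

Put $v^0=0$ and $w^t=\nabla\Phi(v^t)$. Thus $w^t$ is $v^t$ with its components clipped to $[-\tau,\tau]$. Since $\Phi$ is convex with 1-Lipschitz gradient,

$$\tfrac12\|w^t-w^s\|^2\le\Phi(v^t)-\Phi(v^s)-(w^s)^T(v^t-v^s)$$

(cf. Nesterov [16], Theorem 2.1.5). For $1\le s<t$ the last inner product is nonnegative, because $v^s$ minimizes $\Phi$ on the convex set $K_s\supset K_t$. For $s=0$ it is zero. Therefore

$$\|w^t-w^s\|^2\le2\big(\Phi(v^t)-\Phi(v^s)\big)\qquad(0\le s<t). \tag{A.2}$$

Also $0\le\Phi(v^t)\le\tau\|v^t\|_1\le\tau N$. It follows that the squared increments of $w$ over any family of nonoverlapping time intervals sum to at most $2\tau N$.

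Suppose that steps $1,\dots,T$ are carried out, where $T\le2^J-1$. Let $H$ be the set of indices which are heavy at one of these steps. We bound $|H|$ by the Rademacher–Menshov argument.

Let $\mathcal D$ be the family of intervals $[m2^j,(m+1)2^j]\subset[0,T]$, with $m$ an integer and $0\le j<J$. Each $[0,t]$ with $t\le T$ is a union of at most $J$ nonoverlapping members of $\mathcal D$. For $i\in H$ we have $|w_i^t|=\tau$ for some $t$, so the Cauchy–Schwarz inequality gives

$$\tau^2\le J\sum_{[s,s']\in\mathcal D}(w_i^{s'}-w_i^s)^2.$$

We sum over $H$ and treat each of the $J$ lengths separately. The result is $|H|\tau^2\le2J^2\tau N$, that is, $|H|\le2JN/\sigma$.

At most $|H|$ steps have an index which is heavy for the first time. At any other step $t$, the vectors $v^t-w^t$ and $v^{t-1}-w^{t-1}$ are supported on indices already adjoined, so both lie in $U_t$. Since $v^{t-1}\in U_t$ as well, we have $v^t-(w^t-w^{t-1})\in U_t$. By (A.1), $\|w^t-w^{t-1}\|\ge\sigma$. By (A.2), there are at most $2\tau N/\sigma^2=2JN/\sigma$ such steps.

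Hence $T\le4JN/\sigma<2^J-1$. In particular step $2^J-1$ is never carried out, and the bounds apply to the whole iteration. ∎

**Proof of Theorem 4.1:** By Lemma A.2, one outer step uses at most

$$1+6JN/\sigma=1+54\,J\,\theta^{-2}\sqrt{2N}$$

solves, all with the matrix $A+S^2$.

Next we show that (3.2) can be satisfied. When $Q(U)$ is empty, the open sets $\{\ell_{\mathbf c,v}<Nh^2/4\}$ with $v\in U$ cover the compact set $B$, so finitely many of them do. By the minimax theorem, some convex combination of the corresponding affine functions is at most $Nh^2/4$ on $B$.

Let $\pi_c$ be the total weight of the terms of this combination which use the cell $c$. Let $v\in U$ be the same combination of their vectors. For fixed $(p,q)$, the function $-(x-p)^T(b-Ax-q)$ is convex in $x$ by (i), and $x(v)$ is affine in $v$. Thus (3.2) follows from Jensen's inequality.

Assume inductively that (3.1) holds, so that we may put $(p,q)=(x^*,y^*)$ in (3.2). Since $y(v)-y^*=-A(x(v)-x^*)$, we obtain

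$$\sum_i\sum_{c\in\mathcal C_i}\pi_c\psi_c(x_i^*,y_i^*)+\|x(v)-x^*\|_A^2\le Nh^2/4. \tag{A.3}$$

All terms on the left are nonnegative. By (3.3) and the triangle inequality,

$$\bar\beta_i|x_i^*-\bar x_i'|\le h^2|x_i^*|+\sum_{c\in\mathcal C_i}\pi_c\beta_c|x_i^*-X_c|,$$

and there is a corresponding bound for $\bar\alpha_i|y_i^*-\bar y_i'|$. Adding these bounds and using Lemma A.1(b) and (A.3), we find

$$\sum_i\big(\bar\beta_i|x_i^*-\bar x_i'|+\bar\alpha_i|y_i^*-\bar y_i'|\big)\le Nh^2+Nh^2+\tfrac14Nh^2=\tfrac94Nh^2.$$

Because $\alpha_c+\beta_c=h$ for every cell, $\bar\alpha_i\bar\beta_i\ge h^3$. Hence $\bar\beta_i\ge h^{3/2}S'_{ii}$ and $\bar\alpha_i\ge h^{3/2}/S'_{ii}$, so that

$$\|S'(x^*-\bar x')\|_1+\|S'^{-1}(y^*-\bar y')\|_1\le\tfrac94N\sqrt h\le\theta N.$$

In the original variables this says that the new enclosure is valid.

Finally, the $k$-th outer step begins with $R=2\theta^{k-1}\sqrt{N\Lambda}\,r$. Undoing the scaling in (A.3) gives

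$$\|x^{(k)}-x^*\|_A\le\frac RN\cdot\frac{h\sqrt N}2=h\,\theta^{k-1}\sqrt\Lambda\,r\le\theta^k\sqrt\Lambda\,r.\qquad∎$$

**Proof of Corollary 4.3:** The operator $A+G$ is maximal monotone. By Minty's theorem [14], (2.1) with $A+\varepsilon I$ in place of $A$ therefore has a solution $x'$. Monotonicity of $A+G$ gives $-\varepsilon x'^T(x'-x^*)\ge0$, whence $\|x'\|\le r$.

Apply Corollary 4.2 to the regularized problem, with $\Lambda=2$ and $\kappa=2/\varepsilon$. It yields $x$ with $\|x-x'\|\le\varepsilon r$. The vector $y'=b-Ax'-\varepsilon x'$ satisfies $(x_i',y_i')\in\Gamma_i$ for all $i$, and $\|b-Ax-y'\|\le2\varepsilon r$. ∎

We turn to the lower bounds. A *position* of value $\gamma>0$ consists of subspaces $X,Y$ and vectors $x,y$ with

$$X\perp Y,\qquad x\perp Y,\qquad y\perp X,\qquad x^Ty=\gamma.$$

The spaces $X$ and $Y$ will be spanned by the answers $\xi$ and $\eta$ given so far. These answers are correct for every $L$ with $X\subset L\subset Y^\perp$. In particular they are correct for

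$$L_1=X+\mathbb Rx\qquad\text{and}\qquad L_2=X, \tag{A.4}$$

and we have $x\in L_1$ and $y\in L_2^\perp$. The task is to keep $x$ and $y$ positive.

**Lemma A.3:** *Let $(X,Y,x,y)$ be a position of value $\gamma$, let $(W,u)$ be a query, and put*

$$V=W^{-1}X+WY+\operatorname{span}\{W^{-1}x,\ Wy,\ u\}.$$

*Suppose that $p\perp q$, that $W^{-1}p$ and $Wq$ are orthogonal to $V$, and that $\|W^{-1}p\|\,\|Wq\|\ge1$. Then there are a number $0<\lambda\le\sqrt{2\gamma}$ and vectors $\xi,\eta$ with $W^{-1}\xi+W\eta=u$ such that*

$$(X+\mathbb R\xi,\ \ Y+\mathbb R\eta,\ \ x+\lambda p,\ \ y+\lambda q)$$

*is a position of value $\gamma$.*

**Proof:** Choose $\lambda>0$ so that $\lambda^2\|W^{-1}p\|\,\|Wq\|=2\gamma$. Write $\lambda W^{-1}p=a\hat p$ and $\lambda Wq=a'\hat q$, where $a,a'>0$ and $\hat p,\hat q$ are unit vectors. Then $aa'=2\gamma$, and $\hat p,\hat q$ are orthogonal to each other and to $V$. Define

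$$\tilde x=W^{-1}x+\tfrac a2(\hat p-\hat q),\qquad\tilde y=Wy-\tfrac{a'}2(\hat p-\hat q).$$

We have $\tilde x^T\tilde y=\gamma-aa'/2=0$. It follows that the subspace $\tilde L=W^{-1}X+\mathbb R\tilde x$ is orthogonal to $WY+\mathbb R\tilde y$.

Let $W^{-1}\xi$ be the orthogonal projection of $u$ on $\tilde L$, and let $W\eta=u-W^{-1}\xi$. Since $W^{-1}\xi\in\tilde L$ and $W\eta\perp\tilde L$, the enlarged spaces $X+\mathbb R\xi$ and $Y+\mathbb R\eta$ are orthogonal.

The space $V'=V+\mathbb R(\hat p-\hat q)$ contains $W^{-1}X$, $WY$, $W^{-1}\xi$, and $W\eta$, and it is orthogonal to $\hat p+\hat q$. Moreover,

$$W^{-1}(x+\lambda p)=\tilde x+\tfrac a2(\hat p+\hat q),\qquad W(y+\lambda q)=\tilde y+\tfrac{a'}2(\hat p+\hat q).$$

The first of these vectors is therefore orthogonal to $WY$ and $W\eta$, and the second to $W^{-1}X$ and $W^{-1}\xi$. Finally $p^Ty=x^Tq=p^Tq=0$, so the value is unchanged. ∎

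The next lemma supplies vectors $p$ and $q$ which consist of one positive entry and a small remainder. The determinant argument in its proof is standard in subset selection (cf. de Hoog and Mattheij [5]).

**Lemma A.4:** *Let $d$ homogeneous linear conditions on $\mathbb R^N$ be given, together with an index set $\mathcal I$ and an integer $M\ge1$. For all but at most $2dM$ indices $i\in\mathcal I$, there is a vector $z$ supported on $\mathcal I\setminus\{i\}$ such that $e_i+z$ satisfies the conditions and*

$$\|z\|_\infty\le1/M,\qquad\|z\|^2\le1/M.$$

**Proof:** Write the conditions on a vector $p$ as $\sum_jp_ja_j=0$, with $a_j\in\mathbb R^d$. We claim that any set of more than $2d$ indices contains a block $E$ of $2d$ indices with the following property: for each other index $i$ of the set, $a_i$ is a combination of the $a_j$, $j\in E$, whose coefficient vector has norm at most one.

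We work in the span of the vectors concerned; the claim is trivial if this span is zero. Choose $E$ to maximize $\det\sum_{j\in E}a_ja_j^T$. The maximum is positive. For another index $i$, let

$$Z=\sum_{j\in E\cup\{i\}}a_ja_j^T,\qquad\Pi_{jk}=a_j^TZ^{-1}a_k\quad(j,k\in E\cup\{i\}).$$

Then $\Pi$ is an orthogonal projector of order $2d+1$ and rank at most $d$. Deleting the term $j$ from $Z$ multiplies its determinant by $1-\Pi_{jj}$. By maximality $\Pi_{ii}$ is the least diagonal entry, so $\Pi_{ii}<1/2$.

Since $a_i=\sum_j\Pi_{ij}a_j$, we have $a_i=\sum_{j\in E}\Pi_{ij}a_j/(1-\Pi_{ii})$. These coefficients have squared norm

$$\frac{\Pi_{ii}-\Pi_{ii}^2}{(1-\Pi_{ii})^2}=\frac{\Pi_{ii}}{1-\Pi_{ii}}\le1,$$

which proves the claim.

If $|\mathcal I|\le2dM$ there is nothing to prove. Otherwise remove $M$ such blocks from $\mathcal I$ in succession. Each remaining $a_i$ has a representation on each of these disjoint blocks. Take $-z$ to be the average of the $M$ coefficient vectors. ∎

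**Proof of Theorem 4.4:** (a) Put

$$T=\lfloor\sqrt N/200\rfloor,\qquad\lambda_0=\sqrt{2N},\qquad M=\lceil4\lambda_0\rceil\le6\sqrt N,\qquad d=5T.$$

Begin with $X=Y=\{0\}$ and $x=y=\mathbf 1$, a position of value $N$. After $t$ queries we shall have a position of value $N$ with $\dim X,\dim Y\le t$ and

$$x=\mathbf 1+s+\zeta,\qquad s\ge0,\quad\|s\|\le t\lambda_0,\quad\|\zeta\|_\infty\le\tfrac12,\quad\|\zeta\|^2\le\tfrac34t\lambda_0. \tag{A.5}$$

The same will hold for $y=\mathbf 1+s'+\zeta'$. We preserve the bound on $\|\zeta\|_\infty$ by leaving large components untouched, as in discrepancy algorithms (cf. Lovett and Meka [13]).

Let $t<T$, and let $(W,u)$ be the next query. By (A.5), the set $\mathcal I=\{j:|\zeta_j|\le1/4\}$ omits at most $12T\lambda_0\le17T\sqrt N$ indices.

We impose on $p$ the conditions $W^{-1}p\perp V$ and $p\perp\zeta$. There are at most $2t+4\le d$ of them. The number of indices which lie outside $\mathcal I$ or are exceptional in Lemma A.4 is at most

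$$17T\sqrt N+2dM\le77T\sqrt N<N/2.$$

We can therefore take $p=e_i+z$ as in Lemma A.4, with $W_{ii}$ at most the median of the diagonal of $W$.

In the same way we impose the conditions $Wq\perp V$, $q\perp\zeta'$, and $q\perp p$, of which there are at most $2t+5\le d$. Using the index set $\{j:|\zeta_j'|\le1/4\}$, we obtain $q=e_l+z'$ with $W_{ll}$ at least the median. Then

$$\|W^{-1}p\|\,\|Wq\|\ge W_{ll}/W_{ii}\ge1,$$

and Lemma A.3 provides an answer and a number $\lambda\le\lambda_0$.

Replace $s$ by $s+\lambda e_i$ and $\zeta$ by $\zeta+\lambda z$. Only components of $\zeta$ in $\mathcal I$ change, each by at most $\lambda_0/M\le1/4$, so the bound $\|\zeta\|_\infty\le1/2$ persists. Since $p\perp\zeta$ and $i\in\mathcal I$, we have $z^T\zeta=-\zeta_i\le1/4$. Hence

$$\|\zeta+\lambda z\|^2\le\|\zeta\|^2+\lambda_0/2+\lambda_0^2/M\le\|\zeta\|^2+\tfrac34\lambda_0.$$

The same argument applies to $y$, and (A.5) is maintained.

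When the method stops, we have $x,y\ge\frac12\mathbf 1$ and

$$\|x\|,\|y\|\le\tfrac32\sqrt N+T\lambda_0\le N/20.$$

The subspaces (A.4) and the vectors $2x$ and $2y$ have the required properties.

(b) Divide the indices into sets $E$ and $E'$, each of size at least $\lfloor N/2\rfloor$, so that no diagonal entry of $W_0$ on $E$ exceeds one on $E'$. Let $x$ equal $1$ on $E$ and $N^{-3}$ on $E'$, and let $y$ equal $N^{-3}$ on $E$ and $1$ on $E'$. With $X=Y=\{0\}$ this is a position of value $N^{-2}$.

At each of the first $\lfloor N/5\rfloor$ queries, $\dim V\le2N/5+1<\lfloor N/2\rfloor$. Hence there are unit vectors $p$ supported on $E$ and $q$ supported on $E'$ such that $W^{-1}p$ and $Wq$ are orthogonal to $V$. For both $W=I$ and $W=W_0$ we have $\|W^{-1}p\|\,\|Wq\|\ge1$. Lemma A.3 therefore applies, with $\lambda\le\sqrt2/N$.

In all, $x$ changes only on $E$ and $y$ only on $E'$, each by less than $1/2$ in norm. At the end $N^3x\ge\mathbf 1$ and $N^3y\ge\mathbf 1$, and both vectors have norm at most $2N^{7/2}\le N^4/10$. We conclude again by (A.4). ∎

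**Proof of Theorem 5.1:** The solution $x^*$ of (5.1) is the minimizer of

$$f(x)=\tfrac12x^TAx+\tfrac13\sum_i(1-x_i)_+^3.$$

From $f(x^*)\le f(0)=N/3$ we obtain $\|x^*\|\le N^{9/2}$. Part (a) follows from Corollary 4.2 with $\Lambda=2$, $\kappa=2N^8$, $r=N^{9/2}$, and $\varepsilon=1/(8r)$.

For (b) let $\delta=N^{-2}$, and for (c) let $\delta=N^{-8}$. With a subspace $L$ we associate $A=P+\delta I$, where $P$ is the orthogonal projector on $L^\perp$.

Each operation with $A$ can be carried out by one weighted projection. A product is $Au=\eta+\delta u$, where $\eta$ comes from (4.1) with $W=I$. For a solve, put $D_1=D+\delta I$ and $D_2=D_1+I$, and write the unknown as $\xi+\eta$ with $\xi\in L$ and $\eta\in L^\perp$. Then (1.2) becomes $D_1\xi+D_2\eta=u$. This is (4.1) with $W=(D_2D_1^{-1})^{1/2}$ and right-hand side $(D_1D_2)^{-1/2}u$.

Suppose that a method uses no more than the stated number of operations. By Theorem 4.4, it returns the same output for the matrices associated with two subspaces $L_1$ and $L_2$.

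The space $L_1$ contains a vector $x\ge\mathbf 1$ with $\delta\|x\|^2\le1/100$. Thus $f(x^*)\le f(x)\le1/200$. It follows that $(1-x_i^*)_+^3\le3/200<1/64$, so every component of $x^*$ exceeds $3/4$.

For $L_2$ there is a positive vector $y$ with $Ay=(1+\delta)y$. Multiplying (5.1) by $y$ gives

$$(1+\delta)\sum_iy_ix_i^*=\sum_iy_i(1-x_i^*)_+^2.$$

If every $x_i^*$ were at least $1/2$, the left side would be at least $\frac12\|y\|_1$ and the right side at most $\frac14\|y\|_1$. Hence some component of $x^*$ is less than $1/2$.

The two solutions differ by more than $1/4$ in some component, so the common output cannot be within $1/8$ of both. ∎
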